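# The Factor Two in Cross-Conformal Prediction Is Sharp Only for Two or Three Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exchangeable data, $K$-fold cross-conformal prediction at level $\alpha$ has miscoverage at most $2\alpha$, up to a discretization term. The factor two is known to be necessary for the leave-one-out method, but its status for a fixed number of folds has been open. We settle the question for equal folds and arbitrary symmetric learning algorithms. With two or three folds, we construct algorithms whose miscoverage tends to $2\alpha$. With $K\ge4$ folds, the factor can be replaced by a smaller constant that depends only on $K$, for every fold size and every $\alpha\le1/2$. We also find the asymptotic size of the improvement. The worst-case miscoverage is $2\alpha\big(1-(\gamma+o(1))\sqrt{\ln K/K}\big)$, where the constant $\gamma\in(0,0.123)$ measures how well sums of Poisson variables approximate the uniform law. The results carry over to CV+.

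A prediction set is useful only if its error rate can be trusted. Conformal prediction controls this rate for any learning algorithm, assuming only that the data are exchangeable (Vovk et al., 2005). Cross-conformal prediction (CCP; Vovk, 2015) and the related CV+ interval (Barber et al., 2021) are its $K$-fold versions. They use every observation for both training and calibration, at the cost of $K$ model fits.

Their guarantees lose a factor of two in the error rate. Barber et al. (2021) asked whether this loss is real, and showed that it is for leave-one-out. In practice, however, $K$ is a small number such as 5 or 10. The guarantee then comes from a bound on averages of arbitrarily dependent p-values, which is sharp for every $K\ge2$, even for exchangeable p-values (Rüschendorf, 1982; Choi and Kim, 2023). Fold-wise p-values are not arbitrary, since one algorithm produces all of them from one dataset. To our knowledge, it has remained open whether they can attain the bound.

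We show that the answer changes between three and four folds. To attain the bound, the p-values must cancel one another almost exactly. For $K\ge3$, this forces each p-value to be an additive function of its fold. Additive functions can produce a uniform distribution when a fold contains a third of the data, but not when it contains a quarter or less.

Our contributions are the following:

1. We construct exchangeable data and symmetric algorithms that attain the factor two for $K=2$ and $K=3$.
2. We prove a finite-sample guarantee with a factor strictly below two for every $K\ge4$.
3. We prove upper and lower bounds on the worst case whose deficits from $2\alpha$ match, including the leading constant, as $K\to\infty$.
4. We transfer these results to the original CCP set and to CV+.

## 1 Background and notations

We observe $Z_i=(X_i,Y_i)$ for $i\le n$ and predict $Y_{n+1}$ from $X_{n+1}$. The variables $Z_1,\dots,Z_{n+1}$ are exchangeable. A score $s(z;\mathcal D)$ measures how poorly $z$ is fitted by a model trained on $\mathcal D$. We assume that it is *symmetric*, meaning invariant to the order of $\mathcal D$. A bar denotes an average over the $K$ folds, and
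$$r_K:=\sqrt{\ln K/K}.$$

### 1.1 Cross-conformal prediction with averaged p-values

Let $n=Km$, and split $\{1,\dots,n\}$ into folds $\mathcal I_1,\dots,\mathcal I_K$ of size $m$. Write $\mathcal D_{-k}$ for the training data outside fold $k$. The fold-wise p-values are
$$P_k(y)=\frac{1+\sum_{i\in\mathcal I_k}\mathbf 1\{s(Z_i;\mathcal D_{-k})\ge s((X_{n+1},y);\mathcal D_{-k})\}}{m+1}.$$
We first study the set $\{y:\bar P(y)>\alpha\}$ of Vovk et al. (2018), and treat its two close relatives in Section 4. We abbreviate $P_k=P_k(Y_{n+1})$.

**Definition 1.1.** The *worst-case miscoverage* $M_K(\alpha)$ is the supremum of $\mathbb P(\bar P\le\alpha)$ over all fold sizes $m\ge1$, all exchangeable laws and all symmetric scores.

### 1.2 The factor two

Each $P_k$ is a valid p-value, and
$$\mathbf 1\{\bar P\le\alpha\}\le\frac1K\sum_{k=1}^K(2-P_k/\alpha)_+ .\tag{1}$$
Taking expectations gives the known bound $M_K(\alpha)\le2\alpha$ (Rüschendorf, 1982; Vovk and Wang, 2020). This form of the argument, which uses a calibrator adapted to the level $\alpha$, follows Vovk et al. (2022).

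### 1.3 Two classical tools

Fix a ground set of size $n$. Let $\mathcal H_j$ be the span of the set functions
$$F\mapsto\prod_{i=1}^j\big(\mathbf 1\{a_i\in F\}-\mathbf 1\{b_i\in F\}\big),$$
where $a_1,b_1,\dots,a_j,b_j$ are distinct elements.

**Proposition 1.2** (Dunkl, 1976; Filmus, 2016). *Let $m\le n/2$. Every function $f$ on the $m$-subsets can be written as $f_0+\dots+f_m$ with $f_j\in\mathcal H_j$. The spaces $\mathcal H_j$ are mutually orthogonal under the uniform law on $m$-subsets.*

We call $f$ *additive* if $f(F)=a_0+\sum_{z\in F}a_z$. The additive functions form $\mathcal H_0\oplus\mathcal H_1$. The $L^2$ distance from $f$ to this space is
$$\sigma(f):=\|f-f_0-f_1\|_2.$$

**Proposition 1.3** (Kolmogorov; see Stout, 1974, Theorem 5.2.2). *For every $\eta>0$ there are $x_0,c_0>0$ with the following property. Let $\zeta_1,\dots,\zeta_R$ be independent and centered, with $|\zeta_i|\le C$ and total variance $V>0$. If $x\ge x_0$ and $xC\le c_0\sqrt V$, then*
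$$\mathbb P\Big(\sum_i\zeta_i>x\sqrt V\Big)\ge e^{-(1+\eta)x^2/2}.$$

## 2 The worst case of cross-conformal prediction

This section identifies what prevents equality in (1), gives a matching construction, and states the main theorem. All proofs are in Appendix A.

### 2.1 Limitations of the bound for arbitrary dependence

**One function for all folds.** Inequality (1) uses only the marginal laws of the $P_k$. Symmetry of the score gives more.

**Proposition 2.1.** *Let $T$ be uniform on $\Omega=\{1,\dots,n+1\}$. Given $T$, let $(F_1,\dots,F_K)$ be a uniform partition of $\Omega\setminus\{T\}$ into sets of size $m$. For every exchangeable law and symmetric score, there are deterministic functions $\varphi_t$, $t\in\Omega$, such that each $p_k:=\varphi_T(F_k)$ is uniform on $\{\frac1{m+1},\dots,1\}$ and*
$$\mathbb P(\bar P\le\alpha)\le\mathbb P(\bar p\le\alpha).$$

**Only additive functions cancel.** Near equality in (1) requires $\bar p\approx\alpha$ whenever an error occurs. An additive function has a constant average over the folds. For $K\ge3$, no other function does.

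**Proposition 2.2.** *Let $(F_1,\dots,F_K)$ be a uniform partition of a set of size $Km$ into sets of size $m$. For every function $f$ on the $m$-subsets,*
$$\frac{K-2}{(K-1)^2}\,\sigma(f)^2\le\operatorname{Var}\Big(\frac1K\sum_kf(F_k)\Big)\le\frac{\sigma(f)^2}{K-1}.$$
*Moreover, $\operatorname{Cov}(f(F_1),f(F_2))\le\operatorname{Var}(f(F_1))/(K-1)^2$.*

**Additive functions cannot be uniform.** For large $m$, a centered additive function behaves like a weighted sum of independent centered Bernoulli$(1/K)$ variables. When $K\ge4$, such a sum has kurtosis at least $7/3$, whereas the uniform law has kurtosis $9/5$. The polynomial
$$\psi(u):=-u^4+\tfrac{14}9u^2-\tfrac7{27}$$
detects this difference. It satisfies $|\psi|\le1$ on $[-1,1]$, and $\mathbb E\psi(U)=8/135$ for $U\sim\mathrm{Unif}[-1,1]$.

**Proposition 2.3.** *Let $J=\sum_ja_j(\xi_j-\mathbb E\xi_j)$ be a finite sum. Assume that the $\xi_j$ are independent, and that each is Poisson or Bernoulli with parameter at most $1/4$ in the Bernoulli case. Every $[-1,1]$-valued variable $W$ on the same probability space satisfies*
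$$\mathbb E\psi(W)\le48\,\|W-J\|_2 .$$

### 2.2 Our anchor construction

To obtain lower bounds, we attach to each data point a few other points, called its *anchors*. The algorithm scores a point according to which of its anchors are missing from the training set.

**Definition 2.4.** An *anchor design* consists of an integer $b\ge0$ and a measurable function $W(\omega,A,\xi)\in[-1,1]$, where $A\subseteq\{1,\dots,b\}$. Place the $b$ anchors independently and uniformly into $K$ cells $A_1,\dots,A_K$. Draw $\omega,\xi_1,\dots,\xi_K$ independently from $\mathrm{Unif}[0,1]$. The *outputs* of the design are $w_k=W(\omega,A_k,\xi_k)$.

**Proposition 2.5.** *Fix an anchor design, let $G$ be the distribution function of $w_1$, and let $\beta\in(0,1]$. For all large $m$ there are an exchangeable law and a deterministic symmetric regression algorithm such that, with the absolute residual score,*
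$$\liminf_{m\to\infty}\mathbb P(\bar P\le\alpha)\ \ge\ \beta\,\mathbb P\Big(\frac\beta K\sum_kG(w_k)<\alpha\Big).$$

It is therefore enough to find uniform outputs that sum to zero. For $K=2$, use one anchor, and output $\omega$ in its cell and $-\omega$ in the other cell.

For $K=3$, use two anchors. Let $\omega$ encode a variable $u\sim\mathrm{Unif}[0,1/2]$ and an independent fair sign. Each cell outputs that sign times the value below.

| Anchors in the cell | none | first only | second only | both |
|---|---|---|---|---|
| Probability | $4/9$ | $2/9$ | $2/9$ | $1/9$ |
| Value | $-u$ | $\frac34+\frac u2$ | $-\frac34+\frac u2$ | $2u$ |

**Proposition 2.6.** *In both designs, $w_1\sim\mathrm{Unif}[-1,1]$ and $\sum_kw_k=0$.*

For large $K$, the anchor counts are nearly Poisson. Linear functions of these counts cancel across folds, so only the remainder contributes to $\bar w$. The next definition measures the smallest possible remainder. We write $\|\cdot\|_\Theta$ for the conditional $L^2$ norm given $\Theta$.

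**Definition 2.7.** A *Poisson approximation* is a triple $(\Theta,U,J)$ in which $\Theta$ takes finitely many values, called types, and $U\sim\mathrm{Unif}[-1,1]$. Given $\Theta=i$, the variable $J$ is a finite, possibly empty, sum
$$J=\sum_ja_{ij}(N_j-\lambda_{ij}),$$
with independent $N_j\sim\mathrm{Poisson}(\lambda_{ij})$. The dependence between $U$ and the $N_j$ is unrestricted. The triple is *balanced* if $\mathbb E[U\mid\Theta]=0$. We set
$$\gamma:=\inf\big\{\mathbb E\|U-J\|_\Theta:\ (\Theta,U,J)\text{ is balanced}\big\}.$$

We can now state the main theorem.

**Theorem 2.8.** *Let $\alpha\in(0,1/2]$.*

1. *If $K\in\{2,3\}$, then $M_K(\alpha)=2\alpha$.*
2. *There is an absolute constant $c>0$ such that, for every $K\ge4$,*
$$M_K(\alpha)\le2\alpha\,(1-c\,r_K).$$
3. *As $K\to\infty$, uniformly in $\alpha$,*
$$M_K(\alpha)=2\alpha\,\big(1-(\gamma+o(1))\,r_K\big),\qquad \frac1{810}\le\gamma\le\sqrt{\frac13-\frac1\pi}<0.123 .$$

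Since $M_K$ is a supremum over all fold sizes, part 2 is a finite-sample guarantee. It requires no stability of the algorithm.

## 3 Related Work

CCP was introduced by Vovk (2015), who also gave an exchangeable example in which its leave-one-out version is invalid. Vovk et al. (2018) derived the factor-two guarantee by averaging p-values. Barber et al. (2021) proved a complementary bound for large $K$ and showed that the factor is sharp for the jackknife+; see also Angelopoulos et al. (2024, Chapter 6). A recent preprint (arXiv:2612.13491) revisits these guarantees through p\*-values. Gasparin and Ramdas (2025) shrink the prediction sets while keeping the $1-2\alpha$ guarantee. Under further assumptions such as stability, coverage approaches $1-\alpha$ (Barber et al., 2021; Lei, 2025). We instead determine when the leading factor can be reduced without such assumptions.

Our proofs use several existing ideas. Uniform variables with a constant sum go back to Gaffke and Rüschendorf (1981); the issue here is whether a single set function can generate them. The eigenvalues behind Proposition 2.2 are those of the Kneser graph, which Frankl and Kupavskii (2022) also use to study sums over random disjoint sets. The coupling of fixed-size and Bernoulli samples is due to Hájek (1960). Treating multinomial counts as conditioned Poisson variables, and removing their linear part, is classical (Morris, 1975).

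## 4 Our Bounds for the Original CCP Set and CV+

**The original CCP set.** Vovk (2015) pools the comparisons from all folds into one p-value. The resulting set is $\{y:\bar P(y)>\alpha_n\}$, where
$$\alpha_n=\alpha+(1-\alpha)\frac{K-1}{K+n}$$
(see Gasparin and Ramdas, 2025).

**CV+.** Let $\hat\mu_{(i)}$ be the regressor trained without the fold containing $i$, and let $R_i=|Y_i-\hat\mu_{(i)}(X_i)|$. The lower endpoint of CV+ is the $\lfloor\alpha(n+1)\rfloor$-th smallest value of $\hat\mu_{(i)}(X_{n+1})-R_i$. Its upper endpoint is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value of $\hat\mu_{(i)}(X_{n+1})+R_i$.

**Proposition 4.1.** *Fix $\alpha\in(0,1/2)$. The following statements hold for both methods.*

1. *For $K\in\{2,3\}$, the worst-case miscoverage tends to $2\alpha$ as $m\to\infty$.*
2. *For $K\ge4$ and $\alpha_n\le1/2$, the miscoverage is at most $2\alpha_n(1-c\,r_K)$. This is less than $2\alpha$ once $\alpha m\ge1/(c\,r_K)$.*
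3. *The lower and upper limits of the worst-case miscoverage as $m\to\infty$ are both $2\alpha(1-(\gamma+o(1))r_K)$ as $K\to\infty$.*

## 5 Conclusion

Under exchangeability, the factor two in $K$-fold cross-conformal prediction is sharp exactly when $K\le3$. For every larger $K$, the bound for arbitrary dependence is strictly conservative, with a relative gap of order $\sqrt{\ln K/K}$. The gap is small, and our lower bound shows that a substantially better guarantee needs further assumptions or a different method.

## Impact Statement

This work is theoretical. It clarifies what can be guaranteed for a common method of uncertainty quantification. Its worst-case algorithms are adversarial and do not describe typical performance.

## A Proofs of results

### A.1 Proof of Proposition 2.1

Apply an independent uniform permutation to the data, which does not change their law, and condition on the unpermuted sequence. The test label $T$ and the label sets $F_k$ of the folds then have the stated law.

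By symmetry, the model for fold $k$ depends only on the held-out set $F_k\cup\{T\}$. For each $(m+1)$-set $H\subseteq\Omega$, rank its elements by decreasing score under the model trained on $\Omega\setminus H$, breaking ties by label. Let $\varphi_t(F)$ be the rank of $t$ in $F\cup\{t\}$, divided by $m+1$. Then $\varphi_T(F_k)\le P_k$.

Given $F_k\cup\{T\}$, the label $T$ is uniform in that set, so its rank is uniform. Finally, choose a value of the unpermuted sequence for which the conditional error probability is at least its mean. ∎

### A.2 Proof of Proposition 2.2

Write $(a)_j=a(a-1)\cdots(a-j+1)$, and let $\chi\in\mathcal H_j$ with $j\le m$. The definition gives $\chi(F^c)=(-1)^j\chi(F)$. Also, $\chi$ is a linear combination of products of $j$ distinct indicators. Hence, if $F$ is a uniform $a$-subset of a set $\Gamma$ with $|\Gamma|\ge j$, then
$$\mathbb E\chi(F)=\frac{(a)_j}{(|\Gamma|)_j}\,\chi(\Gamma).\tag{2}$$
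Given $F_1$, the set $F_2$ is a uniform $m$-subset of $F_1^c$. Therefore
$$\operatorname{Cov}(f(F_1),f(F_2))=\sum_{j\ge1}(-1)^j\rho_j\|f_j\|_2^2,\qquad\rho_j=\frac{(m)_j}{(n-m)_j}\le(K-1)^{-j}.\tag{3}$$
This proves the covariance bound. It also gives
$$\operatorname{Var}\Big(\frac1K\sum_kf(F_k)\Big)=\frac1K\sum_{j\ge1}\big(1+(K-1)(-1)^j\rho_j\big)\|f_j\|_2^2 .$$
The coefficient in parentheses vanishes for $j=1$. For $j\ge2$, it lies between $1-(K-1)^{-2}$ and $1+(K-1)^{-1}$. The variance bounds follow. ∎

We record one more consequence. Let $\Gamma=F_1\cup\dots\cup F_\ell$. Apply (2) to $F_1\subseteq\Gamma$ and then to $\Gamma^c\subseteq F_1^c$. This shows that the map $f\mapsto\mathbb E[\mathbb E[f(F_1)\mid\Gamma]\mid F_1]$ multiplies $\mathcal H_j$ by
$$\frac{(m)_j}{(\ell m)_j}\cdot\frac{(n-\ell m)_j}{(n-m)_j}\le\ell^{-j}.$$
Thus $h=f-f_0-f_1$ satisfies
$$\operatorname{Var}\big(\mathbb E[h(F_1)\mid\Gamma]\big)\le\sigma(f)^2/\ell^2.\tag{4}$$

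### A.3 Proof of Proposition 2.3

Discard constant $\xi_j$ and write $v_j=\operatorname{Var}\xi_j$. We may replace $J$ by the orthogonal projection of $W$ onto the span of the centered $\xi_j$, since this can only decrease $d:=\|W-J\|_2$. Then
$$|a_j|\le\mathbb E|\xi_j-\mathbb E\xi_j|/v_j\le2,$$
and $s^2:=\mathbb EJ^2$ satisfies $s^2+d^2=\mathbb EW^2\le1$.

All cumulants of a Poisson variable equal its variance $v$. For a Bernoulli$(q)$ variable with $q\le1/4$, we have $v\le3/16$ and
$$\kappa_3=v(1-2q),\qquad\kappa_4=v(1-6v),\qquad\kappa_6=v(1-30v+120v^2).$$
In both cases $|\kappa_3|\le v$, $-\frac23v^2\le\kappa_4\le v$ and $\kappa_6\le v$. Cumulants add under independence, so
$$\mathbb EJ^4\ge3s^4-\tfrac23\sum_j(a_j^2v_j)^2\ge\tfrac73s^4\ge\tfrac{14}9s^2-\tfrac7{27},$$
$$\mathbb EJ^6=\kappa_6(J)+15\kappa_4(J)s^2+10\kappa_3(J)^2+15s^6\le16+60+40+15=131 .$$
Convexity gives $W^4\ge J^4+4J^3(W-J)$. By Cauchy–Schwarz and $4\sqrt{131}<46$,
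$$\mathbb EW^4\ge\tfrac{14}9(\mathbb EW^2-d^2)-\tfrac7{27}-46d .$$
Hence $\mathbb E\psi(W)\le\frac{14}9d^2+46d\le48d$. ∎

### A.4 Proof of Proposition 2.5

Let the covariates be a uniform permutation of $\Omega$, and let all responses be zero. We construct the algorithm at random. Independently for each $z\in\Omega$, draw the following independent objects:

- a coin that makes $z$ *active* with probability $\beta$;
- a uniform injection $\iota_z:\{1,\dots,b\}\to\Omega\setminus\{z\}$;
- uniform variables $\omega_z$ and $\xi_{z,F}$, with one $\xi_{z,F}$ for each $m$-subset $F$ of $\Omega\setminus\{z\}$.

Set $v(z,F)=W(\omega_z,\iota_z^{-1}(F),\xi_{z,F})$ if $z$ is active, and $v(z,F)=2$ otherwise. When the training covariates are $\Omega\setminus H$ with $|H|=m+1$, the algorithm predicts $3-v(z,H\setminus\{z\})$ at each $z\in H$. In all other cases it predicts 1. This algorithm is symmetric, and each residual equals the corresponding prediction.

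With $H_k=F_k\cup\{T\}$, we have
$$(m+1)P_k=1+\#\{z\in F_k:\ v(z,H_k\setminus\{z\})\le v(T,F_k)\}.$$
Condition on the permutation and on the objects attached to $T$, and suppose that $T$ is active. The count is then binomial with parameters $m$ and $\beta G_m(v(T,F_k))$. Here $G_m$ is the distribution function of $v(z,F)$ for an active $z$ and a fixed $F$.

As $m\to\infty$, the fold memberships of $b$ distinct random labels converge in total variation to independent uniform choices. Consequently, $G_m\to G$ uniformly. For the same reason, given that $T$ is active, $(v(T,F_k))_k$ converges to $(w_k)_k$ in total variation. By Chebyshev's inequality, $\bar P$ then converges in law to $\frac\beta K\sum_kG(w_k)$.

The claimed lower bound follows for the error probability averaged over the construction. For each $m$, some fixed outcome of the construction has at least this average error probability. ∎

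### A.5 Proof of Proposition 2.6

The case $K=2$ is immediate. Let $K=3$. If the anchors share a cell, the values sum to $2u-u-u=0$. Otherwise they sum to $(\frac34+\frac u2)+(-\frac34+\frac u2)-u=0$.

The absolute values in the four columns of the table are uniform on $[0,\frac12]$, $[\frac34,1]$, $[\frac12,\frac34]$ and $[0,1]$, respectively. Each of the first three columns contributes density $8/9$ on its interval. The last contributes density $1/9$ on $[0,1]$. Thus $|w_1|\sim\mathrm{Unif}[0,1]$, and the independent sign makes $w_1$ uniform on $[-1,1]$. ∎

### A.6 Lemmas for the main theorem

**Lemma A.1.** *Let $L\in\mathcal H_1$ with $\|L\|_2\le1$, and let $F$ be a uniform $m$-subset. One can couple $F$ with a weighted sum $J_B$ of independent centered Bernoulli$(1/K)$ variables, and with a weighted sum $J_P$ of independent centered Poisson variables, so that*
$$\|L(F)-J_B\|_2^2\le2/\sqrt m,\qquad\|J_B-J_P\|_2^2\le8/K .$$

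*Proof.* Write $L(F)=\sum_{z\in F}a_z$ with $\sum_za_z=0$, and put $q=1/K$. The sum of the $a_z$ over a uniform $j$-subset has second moment $\frac{j(n-j)}{n(n-1)}\sum a_z^2$, which is at most $\frac jn\sum a_z^2$. The exact formula at $j=m$ gives $q(1-q)\sum a_z^2\le1$.

Following Hájek (1960), order the ground set at random. Let $F$ consist of the first $m$ elements and $F'$ of the first $m'$, where $m'\sim\mathrm{Bin}(n,q)$ is independent. The indicators $B_z=\mathbf 1\{z\in F'\}$ are independent Bernoulli$(q)$ variables. With $J_B=\sum a_z(B_z-q)=\sum_{z\in F'}a_z$,
$$\|L(F)-J_B\|_2^2\le\frac{\mathbb E|m'-m|}n\sum a_z^2\le\frac1{(1-q)\sqrt m}\le\frac2{\sqrt m}.$$

Next, write $B_z=\mathbf 1\{N_z\ge1\}$ with independent $N_z\sim\mathrm{Poisson}(\lambda)$, where $\lambda=-\ln(1-q)\le q/(1-q)$. Then $\operatorname{Var}(N_z-B_z)\le\mathbb EN_z(N_z-1)=\lambda^2$. So $J_P=\sum a_z(N_z-\lambda)$ satisfies $\|J_B-J_P\|_2^2\le q/(1-q)^3\le8/K$. ∎

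**Lemma A.2.** *For every $\varepsilon\in(0,1)$ there is $K_0$ such that the following holds for all $K\ge K_0$ and all $m$. If $|f|\le1$ and $\sigma:=\sigma(f)\ge\varepsilon$, then*
$$\mathbb P\Big(\frac1K\sum_kf(F_k)-\mathbb Ef(F_1)\ge(\sigma-\varepsilon)r_K\Big)\ge2r_K .$$

*Proof.* Choose an integer $\ell\ge5$ and $\lambda<1$ with $\lambda\sqrt{1-4/\ell}>1-\varepsilon$. Assume $K\ge\ell^2$, and form $R=\lfloor K/\ell\rfloor$ blocks of $\ell$ folds. Let $\mathcal G$ be generated by the union of each block and by the leftover folds.

Given $\mathcal G$, the sums $Q_1,\dots,Q_R$ of $f$ over the folds in each block are independent and bounded by $\ell$. Put $V=\sum_i\operatorname{Var}(Q_i\mid\mathcal G)$, so that $V\le K\ell$.

The additive part of each $Q_i$ is $\mathcal G$-measurable. Applying (3) and (4) to $h=f-f_0-f_1$ gives
$$\mathbb E\operatorname{Var}(Q_1\mid\mathcal G)\ge\ell\sigma^2-\frac{\ell(\ell-1)}{(K-1)^2}\sigma^2-\sigma^2\ge(\ell-2)\sigma^2 .$$
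Hence $\mathbb EV\ge(1-3/\ell)K\sigma^2$. Since $V\le K\ell$, it follows that
$$\mathbb P\big(V\ge(1-4/\ell)K\sigma^2\big)\ge\pi_0:=\varepsilon^2/\ell^2 .$$

Let $S=\sum_k(f(F_k)-\mathbb Ef(F_1))$. Proposition 2.2 gives $\mathbb ES^2\le2K$. By Chebyshev's inequality, with probability at least $\pi_0/2$ we have both
$$V\ge(1-4/\ell)K\sigma^2\qquad\text{and}\qquad\mathbb E[S\mid\mathcal G]\ge-2\sqrt{K/\pi_0}.$$

Choose $\eta>0$ with $(1+\eta)\lambda^2<1$. On the event above, apply Proposition 1.3 conditionally, with $C=2\ell$ and $x=\lambda\sqrt{\ln K}$. For $K$ large in terms of $\varepsilon$, with conditional probability at least $K^{-(1+\eta)\lambda^2/2}$,
$$S\ge\lambda\sqrt{V\ln K}-2\sqrt{K/\pi_0}\ge(1-\varepsilon)\sigma Kr_K\ge(\sigma-\varepsilon)Kr_K .$$
Finally, $\frac{\pi_0}2K^{-(1+\eta)\lambda^2/2}\ge2r_K$ for large $K$. ∎

**Lemma A.3.** *Let $(\Theta,U,J)$ be a Poisson approximation.*

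*(a) Let $s\in(0,1]$, and let $\tau(\Theta)$ have mean zero and satisfy $|\tau|\le s/3$. There is a variable $U'\sim\mathrm{Unif}[-1,1]$ with*
$$\mathbb E[U'\mid\Theta]=(1-s)\,\mathbb E[U\mid\Theta]+\tau(\Theta),\qquad\|U'-U\|_\Theta\le2\sqrt s .$$

*(b) If $\eta:=\mathbb E\big|\mathbb E[U\mid\Theta]\big|\le1/9$, then $\gamma\le\mathbb E\|U-J\|_\Theta+6\eta^{1/4}$.*

*Proof.* (a) Use an independent coin to keep $U'=U$ with probability $1-s$. Otherwise, draw $U'$ from the density $\frac12(1+3\tau(\Theta)u/s)$ on $[-1,1]$. This density has mean $\tau(\Theta)/s$, and its average over $\Theta$ is uniform. The claims follow.

(b) Assume $\eta>0$. Call a type *bad* if its conditional mean of $U$ exceeds $\sqrt\eta$ in absolute value. Bad types have total probability at most $\sqrt\eta$.

Create a new type $*$, which is assigned when the old type is bad or when an independent coin of probability $\eta^{1/4}$ succeeds. Set $J=0$ on this type. Since $\mathbb EU=0$, we have $|\mathbb E[U;*]|\le\eta$, and therefore $|\mathbb E[U\mid*]|\le\eta^{3/4}$. The remaining types keep their conditional laws. All conditional means are now at most $\sqrt\eta$ in absolute value, and $\mathbb E\|U-J\|_\Theta$ has increased by at most $\mathbb P(*)\le2\eta^{1/4}$.

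Apply (a) with $s=3\sqrt\eta$ and $\tau=-(1-s)\mathbb E[U\mid\Theta]$. The resulting triple is balanced, and the further increase is at most $2\sqrt3\,\eta^{1/4}$. ∎

### A.7 Proof of Theorem 2.8

**Two and three folds.** The designs of Proposition 2.6 have $G(u)=(1+u)/2$, so $\frac1K\sum_kG(w_k)=\frac12$. Proposition 2.5 gives $M_K(\alpha)\ge\beta$ for every $\beta<2\alpha$. Together with (1), this proves part 1.

**Bounds on $\gamma$.** Apply Proposition 2.3 given $\Theta$ and average. This yields $48\gamma\ge8/135$, that is, $\gamma\ge1/810$.

For the upper bound, take a single type. Let $U=2\Phi(Z)-1$, where $Z$ is standard normal with distribution function $\Phi$. Then $\mathbb E[UZ]=1/\sqrt\pi$, so $\|U-Z/\sqrt\pi\|_2^2=\frac13-\frac1\pi$. Standardized Poisson variables with growing mean converge to $Z$ in $L^2$ under the quantile coupling, which gives the bound.

**Notation for the upper bounds.** We work in the model of Proposition 2.1. Put
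$$y_k=\frac{p_k}\alpha-1,\qquad B=\{\bar y\le0\},\qquad\Delta=1-\frac{\mathbb P(B)}{2\alpha},\qquad\Lambda=\alpha(m+1).$$
Our task is to bound $\Delta$ from below. If $\Lambda<1$, then $B$ is empty and $\Delta=1$. We therefore assume $\Lambda\ge1$.

The slack in (1) is $D=\frac1K\sum_k(1-y_k)_+-\mathbf 1_B$. It satisfies
$$D=|\bar y|+\frac1K\sum_k(y_k-1)_+\ \text{ on }B,\qquad D=\frac1K\sum_k(1-y_k)_+\ \text{ on }B^c.\tag{5}$$
If $\theta$ is the fractional part of $2\Lambda$, then
$$(m+1)\,\mathbb E(1-y_1)_+=\sum_{j\ge1}(2-j/\Lambda)_+=2\Lambda-1+\frac{\theta(1-\theta)}{2\Lambda}\le2\Lambda-\frac34 .$$
Consequently,
$$\Delta\ge\frac{\mathbb ED}{2\alpha}+\frac3{8\Lambda}.\tag{6}$$

Consider any sequence of models with $\Delta\to0$, in which $\alpha$ may vary. By (6), $\Lambda\to\infty$, and hence $m\to\infty$. Since $p_1$ is uniform on its grid and $2\alpha\le1$,
$$\mathbb P(y_1\le1)=2\alpha(1+o(1)),\qquad\mathbb P(|y_1-1|\le\eta)\le2\alpha\eta+o(\alpha)\quad\text{for each }\eta>0.\tag{7}$$
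Moreover, the law of $y_1$ given $y_1\le1$ tends to $\mathrm{Unif}[-1,1]$.

**A strict gap for each $K\ge4$.** Fix $K\ge4$, and suppose that $\Delta\to0$ along some sequence. Then $\mathbb ED=o(\alpha)$. Let $I_k=\mathbf 1\{y_k\le1\}$.

By (5), we have $D\ge\eta/K$ whenever $I_1\ne\mathbf 1_B$ and $|y_1-1|>\eta$. Apply Markov's inequality and (7), and then let $\eta\downarrow0$. This gives
$$\mathbb P(I_1\ne\mathbf 1_B)=o(\alpha).\tag{8}$$

Put $\nu_t=\mathbb P(I_1=1\mid T=t)$. The covariance bound in Proposition 2.2 implies $\mathbb P(I_1\ne I_2\mid T=t)\ge\nu_t(1-\nu_t)$. By (8),
$$\mathbb E|I_1-\nu_T|=2\,\mathbb E[\nu_T(1-\nu_T)]=o(\alpha).\tag{9}$$

Now set $w_k=y_kI_k\in[-1,1]$. Suppose that $I_k=\mathbf 1_B$ for every $k$. Then $|\bar w|=D$ on $B$, and $\bar w=0$ on $B^c$. Thus (8) gives $\mathbb E\bar w^2=o(\alpha)$.

Given $T=t$, all the $w_k$ are values of one function at the folds $F_k$. Let $L_t$ be its component in $\mathcal H_1$, and put $d_t^2=\mathbb E[(w_1-L_t(F_1))^2\mid T=t]$. This is the squared mean of the function plus its squared distance to the additive functions. Proposition 2.2 therefore gives
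$$\mathbb Ed_T^2\le\frac{(K-1)^2}{K-2}\,\mathbb E\bar w^2=o(\alpha).$$

Since $1/K\le1/4$, Lemma A.1 and Proposition 2.3 yield
$$\mathbb E[\psi(w_1)\mid T=t]\le48\big(d_t+\sqrt2\,m^{-1/4}\big).$$
Multiply by $\nu_t$ and average. Using $\mathbb E\nu_T^2\le\mathbb E\nu_T\le2\alpha$ and Cauchy–Schwarz, we obtain $\mathbb E[\nu_T\psi(w_1)]\le o(\alpha)$. By (9), also $\mathbb E[I_1\psi(w_1)]\le o(\alpha)$.

On the other hand, the law of $y_1$ given $y_1\le1$ tends to the uniform law, so
$$\mathbb E[I_1\psi(w_1)]=2\alpha\big(\tfrac8{135}+o(1)\big).$$
This is a contradiction. Hence, for each $K\ge4$, the deficit $\Delta$ is bounded below by a positive constant depending only on $K$.

**The upper bound as $K\to\infty$.** We show that $\liminf\Delta/r_K\ge\gamma$ along every sequence of models with $K\to\infty$. Passing to a subsequence, we may assume $\Delta=O(r_K)$.

This time set $w_k=\min(y_k,1)$. Given $T=t$, regard $w_1$ as a function of $F_1$. Let $\mu_t$ be its mean and $\sigma_t$ its distance to the additive functions. Define
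$$\delta_t=1-\mu_t-\mathbb P(\bar w\le0\mid T=t).$$
Markov's inequality for $1-\bar w$ gives $\delta_t\ge0$, and clearly $\delta_t\ge-\mu_t$. Since $B\subseteq\{\bar w\le0\}$,
$$\mathbb E\delta_T\le\mathbb ED\le2\alpha\Delta.\tag{10}$$

*Step 1: the relevant test points.* Let $\mathcal T=\{t:\mu_t\le r_K\}$. We have $\sigma_t^2\le1-\mu_t^2\le2(1-\mu_t)$. For $t\notin\mathcal T$ and large $K$, Proposition 2.2 and Chebyshev's inequality give
$$\mathbb P(\bar w\le0\mid T=t)\le\frac{2(1-\mu_t)}{(K-1)r_K^2}\le\frac{1-\mu_t}2 .$$
Thus $1-\mu_t\le2\delta_t$ outside $\mathcal T$, and (10) yields
$$\mathbb E[1-w_1;\,T\notin\mathcal T]=O(\alpha r_K).\tag{11}$$

On $\mathcal T$ we have $|\mu_t|\le r_K+\delta_t$. Also, $\mathbb E(1-\mu_T)$ lies between $\mathbb P(B)$ and $2\alpha$. Combining these facts with (10) and (11) gives
$$\mathbb P(T\in\mathcal T)=2\alpha(1+o(1)),\qquad\mathbb E\big[|\mu_T|\ \big|\ T\in\mathcal T\big]\to0 .\tag{12}$$

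By (7), (11) and Markov's inequality, $\mathbb P(y_1\le1,\,T\notin\mathcal T)=o(\alpha)$. The events $\{y_1\le1\}$ and $\{T\in\mathcal T\}$ both have probability $2\alpha(1+o(1))$, so their symmetric difference has probability $o(\alpha)$. Hence the law of $w_1$ given $T\in\mathcal T$ tends to $\mathrm{Unif}[-1,1]$.

*Step 2: comparison with $\gamma$.* Condition on $T\in\mathcal T$ and take $\Theta=T$. By Step 1, we can couple $w_1$ with a uniform variable $U$ so that $\|U-w_1\|_2\to0$. For each type $t$, Lemma A.1 supplies a Poisson sum $J$ with
$$\|w_1-J\|_{\Theta=t}\le|\mu_t|+\sigma_t+o(1),$$
uniformly in $t$. By (12), $\mathbb E|\mathbb E[U\mid\Theta]|\to0$. Lemma A.3(b) now gives
$$\mathbb E[\sigma_T\mid T\in\mathcal T]\ge\gamma-o(1).\tag{13}$$

*Step 3: the loss at each test point.* Fix $\varepsilon\in(0,1)$. We claim that $\delta_t\ge(\sigma_t-\varepsilon)r_K$ for all $t\in\mathcal T$ and all large $K$. This is immediate if $\sigma_t<\varepsilon$ or if $\mu_t\le-(\sigma_t-\varepsilon)r_K$. In the remaining case, Lemma A.2 gives $\mathbb P(\bar w>0\mid T=t)\ge2r_K$. Then $\delta_t\ge2r_K-\mu_t\ge r_K$, which proves the claim because $\sigma_t\le1$.

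By (10), (12) and (13), we obtain $\Delta\ge(\gamma-\varepsilon-o(1))r_K$. Letting $\varepsilon\downarrow0$ proves the upper bound in part 3, uniformly in $\alpha$.

Since $\gamma>0$, this also proves part 2 for all sufficiently large $K$. The strict gap established above covers the finitely many remaining values of $K\ge4$.

**The lower bound as $K\to\infty$.** Fix $\varepsilon\in(0,1/4)$. Choose a balanced triple for which the numbers $d_i:=\|U-J\|_{\Theta=i}$ satisfy $d_*:=\mathbb Ed_\Theta\le\gamma+\varepsilon$. We may assume $d_i\le1$, by setting $J=0$ on any type where this fails. Constants below depend on $\varepsilon$ and on this triple, but not on $K$ or $\alpha$.

*Step 1: the design.* Apply Lemma A.3(a) with $s=3r_K$ and $\tau(i)=r_K(d_*-d_i)$. This gives a uniform variable $U_K$ with
$$\mathbb E[U_K\mid\Theta=i]=r_K(d_*-d_i),\qquad\|U_K-J\|_{\Theta=i}\le d_i+o(1).$$

The shared variable $\omega$ selects a type $i$ with the law of $\Theta$. For this type, use $\lfloor K\lambda_{ij}\rfloor$ anchors of color $j$, and ignore any other anchors. Let $N^{(k)}$ be the vector of color counts in cell $k$. Use $\xi_k$ to draw $w_k$ from the conditional law of $U_K$ given $\Theta=i$ and $(N_j)_j=N^{(k)}$.

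The laws $\mathrm{Bin}(\lfloor K\lambda\rfloor,1/K)$ and $\mathrm{Poisson}(\lambda)$ differ by $O(1/K)$ in total variation. Therefore, uniformly on $[-1,1]$,
$$G(u)\le\frac{1+u}2+O(1/K).\tag{14}$$

*Step 2: the average output.* Fix the type $i$, and put
$$J_k=\sum_ja_{ij}\big(N_j^{(k)}-\lambda_{ij}\big),\qquad\zeta_k=w_k-J_k-r_K(d_*-d_i).$$
The number of anchors of each color is fixed, so $\sum_kJ_k=O(1)$ deterministically.

Let $\mathbb Q$ be the law under which the pairs $(N^{(k)},w_k)$ are independent copies of $((N_j)_j,U_K)$ given $\Theta=i$. The law of the design is $\mathbb Q$ conditioned on the color totals.

Under $\mathbb Q$, the $\zeta_k$ are centered, have variance at most $d_i^2+o(1)$, and satisfy $\mathbb E_{\mathbb Q}e^{|\zeta_k|}=O(1)$. Thus, for $|u|\le1/2$,
$$\ln\mathbb E_{\mathbb Q}e^{u\zeta_k}\le\tfrac12u^2\operatorname{Var}_{\mathbb Q}\zeta_k+O(|u|^3).$$
Let $x>0$ be fixed, and let $S$ be a set of cells with $|S|\operatorname{Var}_{\mathbb Q}\zeta_1\le x^2K$. Chernoff's bound with $u=r_K/x$ gives
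$$\mathbb Q\Big(\sum_{k\in S}\zeta_k\ge xKr_K\Big)\le\exp\big(-\tfrac12\ln K+O(Kr_K^3)\big)=O(K^{-1/2}).\tag{15}$$

Suppose also that $S$ omits at least $\varepsilon K$ cells. On the cells in $S$, the density of the design with respect to $\mathbb Q$ is at most
$$\prod_j\frac{\max_l\mathbb P\big(\mathrm{Poisson}((K-|S|)\lambda_{ij})=l\big)}{\mathbb P\big(\mathrm{Poisson}(K\lambda_{ij})=\lfloor K\lambda_{ij}\rfloor\big)}.$$
This is $O(1)$, because each numerator and denominator has order $K^{-1/2}$. Hence the bound $O(K^{-1/2})$ in (15) also holds for the design.

Apply it to the first $\lceil\varepsilon K\rceil$ cells with $x=2\sqrt\varepsilon$, and to the other cells with $x=d_i+\varepsilon$. Except with probability $O(K^{-1/2})$,
$$\bar w\le r_K\big(d_*+3\sqrt\varepsilon\big)+O(1/K).\tag{16}$$

*Step 3: the error probability.* Take
$$\beta=\frac{2\alpha}{1+r_K(d_*+4\sqrt\varepsilon)}.$$
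For large $K$, inequalities (14) and (16) imply $\frac\beta K\sum_kG(w_k)<\alpha$. Proposition 2.5 and $K^{-1/2}=o(r_K)$ then give
$$M_K(\alpha)\ge\beta\big(1-O(K^{-1/2})\big)\ge2\alpha\big(1-(\gamma+\varepsilon+4\sqrt\varepsilon+o(1))\,r_K\big).$$
Letting $\varepsilon\downarrow0$ completes the proof of part 3. ∎

### A.8 Proof of Proposition 4.1

With the residual score, CV+ contains the original CCP set (Barber et al., 2021, Section 3.2). Both methods therefore have miscoverage at most $M_K(\alpha_n)$. Since $\alpha\le\alpha_n\le\alpha+1/m$, all the upper bounds follow from Theorem 2.8. If $\alpha m\ge1/(c\,r_K)$, then
$$2\alpha_n(1-c\,r_K)\le2\alpha(1-c^2r_K^2)<2\alpha.$$

For the lower bounds, use the constructions of Proposition 2.5, which work for all large $m$. The original CCP set errs whenever $\bar P\le\alpha$. In these constructions the responses are zero and the predictions are positive, so its error event is
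$$1+\#\{i:\hat\mu_{(i)}(X_{n+1})-R_i\le0\}\le\alpha(n+1).$$
On this event the lower endpoint of CV+ is positive, so CV+ errs too. ∎

## B Discussion and Future Directions

**Randomized algorithms.** The upper bounds cover a seed shared by all folds, by conditioning on it. They also cover i.i.d. seeds. In Section A.1, draw one seed in advance for every possible held-out set; the $K$ held-out sets that occur are distinct, so their seeds are independent. In particular, the bounds apply to any algorithm that independently shuffles its input before each fit.

**Equal fold sizes.** This assumption is needed for part 2 of Theorem 2.8. Let $K$ be even, with half the folds of size $m$ and half of size $m+1$. Take i.i.d. uniform covariates on $[0,1]$ and fix $\beta<2\alpha$. For one training size, use the score $-x$. For the other, use $-(\beta-x)$ when $x\le\beta$ and $-x$ otherwise. As $m\to\infty$, the average p-value tends to $\beta/2<\alpha$ whenever $X_{n+1}\le\beta$. The factor two is then sharp again.

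**Open questions.** We have not found a closed form for $\gamma$, computed $c$, or determined $M_K(\alpha)$ exactly for an individual $K\ge4$. Our lower bounds use a fixed dataset in random order, so they establish sharpness for exchangeable data and make no claim about sharpness for i.i.d. data.
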